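\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Contrast of High-Dimensional $p$-Norms:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ independent copies of a random vector in $\mathbb R^d$ with i.i.d.~coordinates. Biau and Mason showed that the gap between their largest and smallest $p$-norms, once normalized, converges in law to a sum of two independent Gumbel variables. They assume $p\ge1$, a moment of order $3p$, and $n\to\infty$ with $n=o(d^{1/5}/\log^{6/5}d)$. We give a short one-dimensional proof based on Taylor's formula. It uses no coupling, no Berry--Esseen bound and no moderate deviation theorem, and it covers all $p>0$ and $n\log^{3/2}n=o(\sqrt d)$. A separate refinement reaches $n=O(\sqrt d\log^{3/2}d)$, the best possible order under this moment assumption.
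\end{abstract}

\section{Introduction}

Fix $p>0$, and let $\bX=(X_1,\dots,X_d)$ have independent coordinates, each distributed as a real random variable $X$. We write
\[
\|\bX\|_p=\Big(\sum_{j=1}^d|X_j|^p\Big)^{1/p},\qquad
\mu_p=\EE|X|^p,\qquad \sigma_p^2=\operatorname{Var}|X|^p,
\]
and speak of a $p$-norm even when $p<1$. The \emph{contrast} of independent copies $\bX_1,\dots,\bX_n$ of $\bX$ is
\[
\max_{1\le i\le n}\|\bX_i\|_p-\min_{1\le i\le n}\|\bX_i\|_p .
\]
It measures how well a query at the origin can tell its nearest neighbor from its farthest one. In high dimension it is typically small compared with the distances themselves, an effect known as \emph{distance concentration} \citep{Be99,Fr07}.

The main result of \citet{BM13}, their Proposition 5, gives the limit law of the contrast when $n$ and $d$ grow together. Its assumptions are $p\ge1$, $\EE|X|^{3p}<\infty$, $\sigma_p>0$ and
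\begin{equation}\label{BM}
n=n(d)\to\infty,\qquad n=o\big(d^{1/5}/\log^{6/5}d\big).
\end{equation}
Their proof couples the $n$ standardized sums $\|\bX_i\|_p^p$ with a Gaussian vector by the theorem of \citet{Yu77}, and then expands the $p$-th roots of the random maximum and minimum around two different centers. The coupling itself rests on Lindeberg's replacement method in $\mathbb R^n$, a smoothing lemma for Borel sets, and Strassen's theorem \citep[Chapter 10]{Po02}.

The closest later work is that of \citet{HMY20}, who obtain the extremes of independent random walks from the tail of a single walk. Their Theorem 2.1 gives the required tail estimate for $n=O(\sqrt d)$ under a third moment, so the limit law of the contrast can also be deduced from it. Its proof calls on an approximation result of Einmahl for sums of random vectors. The same limit law appears for interpoint distances in \citet{HK23}, through Poisson approximation and large deviation estimates, and for the radii of Gaussian samples in \citet{BL25}.

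Our purpose is to prove the result of Biau and Mason without any such approximation theorem. Three observations suffice. By independence, only the two tails of one norm matter. The $p$-th root can then be applied to a deterministic threshold instead of a random extreme. Finally, moving that threshold by $o(1/\sqrt{\log n})$ changes a Gaussian tail only by a factor $1+o(1)$. This leaves so much room for smoothing that the crudest one-dimensional replacement argument is enough.

The tools are classical. The replacement argument is due to \citet{Li22}, and was applied to moderate deviation principles by \citet{EL17}. The Gaussian tail computation and the passage from tails to extremes are standard \citep[Chapter 1]{LLR83}. Our contribution is to show that these tools alone give the theorem.

Section 2 treats the tails of one norm, and Section 3 derives the limit law. The only lemma is proved in Section 4, which completes the argument. Section 5 is a complement on the optimal growth of $n$.

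\section{Tail behavior of $p$-norms}

\subsection{Sums}

Limits are taken as $d\to\infty$, and $Z$ denotes a standard normal variable. For $n\ge2$, put
\[
a_n=\sqrt{2\log n},\qquad
b_n=a_n-\frac{\log\log n+\log4\pi}{2a_n}
=a_n-\frac{\log(a_n\sqrt{2\pi})}{a_n}.
\]
We work under the growth condition
\begin{equation}\label{growth}
n=n(d)\to\infty,\qquad na_n^3/\sqrt d\to0,
\end{equation}
which is weaker than (\ref{BM}). We begin with a statement about general sums, proved in Section 4.

\begin{lemma}\label{sum}
Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d.~with $\EE\xi=0$, $\EE\xi^2=1$ and $\EE|\xi|^3<\infty$, and let $S=d^{-1/2}\sum_{j=1}^d\xi_j$. Assume (\ref{growth}). If $t=t(d)$ satisfies $a_n(t-b_n)\to x\in\mathbb R$, then
\[
n\,\PP\{S>t\}\to e^{-x}.
\]
\end{lemma}

\subsection{Norms}

Suppose that $0<\sigma_p<\infty$, so that $\mu_p>0$. Define the standardized norm
\begin{equation}\label{W}
W=\frac p\eta\left(\frac{\|\bX\|_p}{(d\mu_p)^{1/p}}-1\right),
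\qquad\text{where }\eta=\frac{\sigma_p}{\mu_p\sqrt d}.
\end{equation}
Lemma \ref{sum} determines both of its tails.

\begin{corollary}\label{norm}
Let $p>0$, $\EE|X|^{3p}<\infty$ and $\sigma_p>0$, and assume (\ref{growth}). Then, for each $x\in\mathbb R$ and each choice of sign,
\[
n\,\PP\{\pm W>b_n+x/a_n\}\to e^{-x}.
\]
\end{corollary}

\begin{proof}
Take $\xi_j=(|X_j|^p-\mu_p)/\sigma_p$. Since $\|\bX\|_p^p=d\mu_p(1+\eta S)$, we have
\begin{equation}\label{g}
S=g(W),\qquad g(w)=\frac{(1+\eta w/p)^p-1}{\eta},
\end{equation}
and $g$ is strictly increasing on $[-p/\eta,\infty)$, where $W$ takes its values. Let $w=b_n+x/a_n$. Then $w\sim a_n$ and $\eta w\to0$, so for large $d$,
\[
\{\pm W>w\}=\{\pm S>t_\pm\},\qquad t_\pm=\pm g(\pm w)=w+O(\eta w^2).
\]
Thus $a_n(t_\pm-b_n)=x+O(a_n^3/\sqrt d)\to x$, and Lemma \ref{sum} applies to $\pm\xi$.
\end{proof}

\begin{remark}
Although we shall not use them, the expansions of the mean and variance in Proposition 3 of \citet{BM13} also have a short proof. Assume only $0<\EE|X|^{kp}<\infty$, where $k=\max(3,2/p)$. Put
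\[
T=\frac{\|\bX\|_p^p}{d\mu_p}-1,\qquad \rho(z)=(1+z)^{1/p}-1-\frac zp.
\]
We have $|\rho(z)|\le Cz^2$ on $[-1,1]$ and $|\rho(z)|\le Cz^{k/2}$ on $[1,\infty)$. Hence $|\rho(T)|\le C(T^2+|T|^k)$ and $\rho(T)^2\le C^2(|T|^3+|T|^k)$. By the inequality of \citet{MZ37}, an average of $d$ centered i.i.d.~variables in $L^r$, $r\ge2$, has $r$-th absolute moment $O(d^{-r/2})$. So $\EE|\rho(T)|=O(d^{-1})$ and $\EE\rho(T)^2=O(d^{-3/2})$. It follows that $\|\bX\|_p/(d\mu_p)^{1/p}=1+T/p+\rho(T)$ has mean $1+O(d^{-1})$ and standard deviation $\sigma_p/(p\mu_p\sqrt d)+O(d^{-3/4})$.
\end{remark}

\section{Nearest and farthest points}

Let $E$ and $E'$ be independent, each with distribution function $\exp(-e^{-x})$. The following statement contains Proposition 5 of \citet{BM13}, with the same moment assumption and the same normalization.

\begin{proposition}\label{main}
Let $p>0$, $\EE|X|^{3p}<\infty$ and $\sigma_p>0$. If $n=n(d)\to\infty$ and $n\log^{3/2}n=o(\sqrt d)$, then
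\begin{equation}\label{limit}
\frac{p\,a_n\,d^{1/2-1/p}}{\mu_p^{1/p-1}\sigma_p}
\Big(\max_{1\le i\le n}\|\bX_i\|_p-\min_{1\le i\le n}\|\bX_i\|_p\Big)-2a_nb_n
\overset{\mathcal D}{\longrightarrow}E+E'.
\end{equation}
\end{proposition}

\begin{proof}
Define $W_i$ from $\bX_i$ by (\ref{W}), and set
\[
U=a_n\Big(\max_{1\le i\le n}W_i-b_n\Big),\qquad
V=a_n\Big(\max_{1\le i\le n}(-W_i)-b_n\Big).
\]
The left side of (\ref{limit}) is exactly $U+V$. Fix $x,y\in\mathbb R$. For large $d$, the events $\{W>b_n+x/a_n\}$ and $\{-W>b_n+y/a_n\}$ are disjoint, because $b_n\to\infty$. Independence of the $W_i$ and Corollary \ref{norm} therefore give
\[
\PP\{U\le x,\,V\le y\}
=\Big(1-\frac{e^{-x}+e^{-y}+o(1)}{n}\Big)^n
\to\exp(-e^{-x})\exp(-e^{-y}).
\]
So $(U,V)$ converges in law to $(E,E')$, and $U+V$ to $E+E'$.
\end{proof}

One may ask how much faster $n$ is allowed to grow. Proposition \ref{main} misses the answer only by a power of $\log d$, as the next result shows. Its proof is given in Section 5.

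\begin{proposition}\label{sharp}
Let $p>0$ and $n=n(d)\to\infty$.
\begin{enumerate}
\item[(i)] If $n=O(\sqrt d\log^{3/2}d)$, then (\ref{limit}) holds for every $X$ with $\EE|X|^{3p}<\infty$ and $\sigma_p>0$.
\item[(ii)] If $n\le d$ and $\limsup n/(\sqrt d\log^{3/2}d)=\infty$, then (\ref{limit}) fails for some such $X$.
\end{enumerate}
\end{proposition}

The obstruction in (ii) is the familiar one of a single large summand. Related moment-dependent thresholds for high-dimensional Gaussian approximation are studied by \citet{KP23} and \citet{DL25}.

\section{Proof of Lemma \ref{sum}}

Consider first the Gaussian case. The assumption on $t$ gives $t\sim a_n$ and
\[
t^2/2=\log n-\log(a_n\sqrt{2\pi})+x+o(1).
\]
Since $\PP\{Z>t\}\sim e^{-t^2/2}/(t\sqrt{2\pi})$, we obtain
\begin{equation}\label{gauss}
n\,\PP\{Z>t\}\to e^{-x}\qquad\text{whenever }a_n(t-b_n)\to x.
\end{equation}

To compare $S$ with $Z$, fix a $C^3$ function $h:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $u\in\mathbb R$ and $\delta>0$, the function $f(s)=h((s-u)/\delta)$ satisfies
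\begin{equation}\label{sandwich}
\one\{s>u+\delta\}\le f(s)\le\one\{s>u\}.
\end{equation}
Its Taylor remainder $R(s,y)=f(s+y)-f(s)-f'(s)y-f''(s)y^2/2$ obeys $|R(s,y)|\le C|y|^3/\delta^3$. Here and below, $C$ denotes constants depending only on $h$ and $\EE|\xi|^3$.

Take independent standard normal variables $Z_1,\dots,Z_d$, independent of the $\xi_j$, and put
\[
H_j=d^{-1/2}(\xi_1+\dots+\xi_{j-1}+Z_{j+1}+\dots+Z_d).
\]
Replacing one summand at a time, we get
\begin{align}
\EE f(S)-\EE f(Z)
&=\sum_{j=1}^d\EE\big[f(H_j+\xi_j/\sqrt d)-f(H_j+Z_j/\sqrt d)\big]\notag\\
&=\sum_{j=1}^d\EE\big[R(H_j,\xi_j/\sqrt d)-R(H_j,Z_j/\sqrt d)\big],\label{swap}
\end{align}
because $\xi_j$ and $Z_j$ are independent of $H_j$ and share their first two moments. Hence $|\EE f(S)-\EE f(Z)|\le C/(\delta^3\sqrt d)$. Using (\ref{sandwich}) with $u=t$ and with $u=t-\delta$ yields
\begin{equation}\label{compare}
\PP\{Z>t+\delta\}-\frac{C}{\delta^3\sqrt d}
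\le\PP\{S>t\}
\le\PP\{Z>t-\delta\}+\frac{C}{\delta^3\sqrt d}.
\end{equation}

Now choose $\delta=\varepsilon/a_n$, where $\varepsilon=(na_n^3/\sqrt d)^{1/4}\to0$. Then $n/(\delta^3\sqrt d)=\varepsilon\to0$ and $a_n(t\pm\delta-b_n)\to x$. By (\ref{gauss}), both outer members of (\ref{compare}), multiplied by $n$, tend to $e^{-x}$. \qed

\section{Proof of Proposition \ref{sharp}}

\paragraph{Proof of (i)}
Apart from Lemma \ref{sum}, the proofs of Corollary \ref{norm} and Proposition \ref{main} use only $n\to\infty$ and $a_n^3/\sqrt d\to0$. It is therefore enough to extend the lemma to $n=O(\sqrt d\log^{3/2}d)$. Section 4 handles the indices $d$ with $n<d^{1/4}$, so assume $n\ge d^{1/4}$. Then $t$ is of exact order $\sqrt{\log d}$.

Take $\delta=1/\log d$, so that $a_n\delta\to0$. By (\ref{gauss}) and (\ref{sandwich}), we need only show that $n|\EE f(S)-\EE f(Z)|\to0$ for $u=t$ and $u=t-\delta$. If $s\le u/2$, then $f$, $f'$ and $f''$ vanish at $s$, and $R(s,y)=f(s+y)$. Thus, for all $s$ and $y$,
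\begin{equation}\label{local}
|R(s,y)|\le C\delta^{-3}|y|^3\,\one\{s>u/2\}+\one\{y>u/2\}.
\end{equation}
The argument leading to (\ref{compare}), applied to $H_j$ with smoothing width $1$, gives
\[
\PP\{H_j>u/2\}\le\PP\big\{\sqrt{1-1/d}\,Z>u/2-1\big\}+C/\sqrt d=O(d^{-c})
\]
for some $c>0$, uniformly in $j$. Inserting (\ref{local}) in (\ref{swap}) and using independence, we find
\[
n|\EE f(S)-\EE f(Z)|
\le O\big(n\delta^{-3}d^{-1/2-c}\big)
+nd\,\PP\{\xi>u\sqrt d/2\}+nd\,\PP\{Z>u\sqrt d/2\}.
\]
The first term is $O(d^{-c}\log^{9/2}d)$. A finite third moment implies $v^3\PP\{\xi>v\}\to0$ as $v\to\infty$, and likewise for $Z$. So the other two terms are $o\big(n/(u^3\sqrt d)\big)=o(1)$.

\paragraph{Proof of (ii)}
Choose $3\le d_1<d_2<\cdots$ such that $n_k=n(d_k)$ satisfies $n_k\ge k^6\sqrt{d_k}\log^{3/2}d_k$, and set
\[
x_k=k\sqrt{d_k\log d_k},\qquad q_k=\frac{k}{n_kd_k}.
\]
Then $\sum q_k\le3^{-3/2}\sum k^{-5}<1$ and $\sum q_kx_k^3\le\sum k^{-2}<\infty$. Let $X$ equal $x_k^{1/p}$ with probability $q_k$, $k\ge1$, and $0$ otherwise. Thus $\EE|X|^{3p}<\infty$ and $\sigma_p>0$.

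Let $d=d_k$ and $k\to\infty$. Arrange the $p$-th powers of the coordinates of the sample in an $n\times d$ array. With probability at least $1-e^{-k}$, some entry equals $x_k$. Call such an entry bad if the other entries of its row add up to less than $(d-1)\mu_p-x_k/2$. By Chebyshev's inequality, the expected number of bad entries is at most
\[
ndq_k\,\frac{4d\sigma_p^2}{x_k^2}=\frac{4\sigma_p^2}{k\log d}\to0.
\]
Hence, by (\ref{g}), with probability tending to one some $i$ satisfies
\[
g(W_i)\ge\frac{x_k/2-\mu_p}{\sigma_p\sqrt d}\sim\frac{k\sqrt{\log d}}{2\sigma_p}.
\]
Since $n\le d$, we have $g(4a_n)\sim4a_n=O(\sqrt{\log d})$, and so $\PP\{\max_iW_i>4a_n\}\to1$. On the other hand, $\PP\{W_1>a_n\}\le g(a_n)^{-2}\to0$, again by Chebyshev's inequality. With probability tending to one, the left side of (\ref{limit}) therefore exceeds $3a_n^2-2a_nb_n\ge a_n^2$. It tends to infinity in probability along $(d_k)$, and (\ref{limit}) fails. \qed

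\end{document}
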